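# Sparsity-Constrained Optimal Transport: A Short Proof of the Primal Interpretation

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) becomes a nonconvex problem when each column of the plan may have at most $k$ nonzero entries. For quadratic regularization, Liu, Puigcerver and Blondel showed that its dual and semi-dual both equal a convex OT problem regularized by the squared $k$-support norm, and that this relaxation is exact in the absence of ties. Their proof combines sparse projection theorems, the formula for the dual norm and several minimax exchanges. We replace these by one averaging step: spread a non-negative vector over a segment of length $k$, then collect the mass in each of the $k$ unit cells. The Cauchy–Schwarz inequality gives a single estimate, from which both biconjugate formulas and the exactness statement follow by textbook convex duality. No conjugate, projection or threshold has to be computed.

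## 1 Introduction

The regularizer of an OT problem determines how sparse its solution is. Entropy gives dense plans (Cuturi, 2013). The squared Euclidean norm allows zeros but does not prescribe their number (Blondel et al., 2018). Motivated by routing in mixtures of experts, Liu et al. (2023) therefore added a cardinality constraint on each column.

Their main theorem (Proposition 3 in their paper) identifies the problem that the resulting dual and semi-dual solve. Its difficulty is that convexifying a function and restricting it to a simplex do not commute in general. Knowing the convex envelope of the regularizer on $\mathbb R^m$ is thus not enough, because the mass of each column is fixed.

In this paper, we prove the whole theorem with a sparsification that preserves mass by construction. We proceed as follows.

- We discuss earlier arguments in §2 and recall convex OT duality in §3.
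- We describe in §4 the sparsification and the inequality it yields.
- We deduce in §5 the theorem of Liu et al., and note that the proof extends to other separable convex penalties.

All proofs are in Appendix A. The new argument is §A.3.

**Notation and convex analysis tools.** We write $[m]=\{1,\dots,m\}$ and $[x]_+=\max(x,0)$. For $b\ge0$, let $b\triangle^m=\{\mathbf t\in\mathbb R^m_+:\sum_i t_i=b\}$. The matrices $T$ and $C$ have columns $\mathbf t_j$ and $\mathbf c_j$. The sorted entries of $\mathbf s\in\mathbb R^m$ are $s_{[1]}\ge\dots\ge s_{[m]}$, and $s_{[m+1]}=-\infty$. The function $\delta_K$ is $0$ on $K$ and $\infty$ elsewhere, and $f^*(\mathbf s)=\sup_{\mathbf t}\langle\mathbf s,\mathbf t\rangle-f(\mathbf t)$.

We use two textbook facts, neither of which concerns sparsity.

- **(F1)** A finite convex function on $\mathbb R^N$ is continuous, and a proper closed convex function equals its biconjugate (Rockafellar, 1970, Corollary 10.1.1 and Theorem 12.2).
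- **(F2)** Linear constraints admit Lagrange multipliers. If $F:\mathbb R^N\to\mathbb R$ is convex and $p=\inf\{F(\mathbf x):\mathbf x\ge0,\ A\mathbf x=\mathbf y\}$ is finite, then $p=\inf_{\mathbf x\ge0}F(\mathbf x)+\langle\boldsymbol\mu,\mathbf y-A\mathbf x\rangle$ for some $\boldsymbol\mu$ (Rockafellar, 1970, Theorem 28.2, with the sign constraints kept explicit).

## 2 Related work

**Sparsity-constrained OT.** The only proof of the full theorem that we know is the original one (Liu et al., 2023, Appendix B). It evaluates two nonconvex conjugates using the sparse projection theorems of Kyrillidis et al. (2013) and Bolte et al. (2014). It then conjugates the squared $k$-support norm, dualizes the simplex constraint, and obtains each biconjugate by a separate minimax exchange. More recently, Hou et al. (2026, §3.1.2) rederived the sparse simplex projection by solving a scalar equation for its multiplier. We need none of these steps.

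**The $k$-support norm.** This norm is due to Argyriou et al. (2012). Its variational form is studied by McDonald et al. (2016), and the unconstrained biconjugate by Beck and Refael (2022).

**Mass-preserving sparsification.** Two works come closest to ours, and either can be adapted to give the biconjugate formulas. Kim et al. (2021, §§2–3) locate a threshold index, build from it a $k$-sparse vector that majorizes a given vector, and use the theory of majorization to identify the convex hull. Barnes et al. (2024) split the coordinates into heavy and light ones, sample the light ones, and prove with Lagrange multipliers that this sum-preserving sparsification is optimal. Both works construct an *optimal* sparsification, whose value would still have to be matched with the variational formula (3) below. We start from an *arbitrary* feasible point of that formula, so there is no threshold to find and no optimality to certify.

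**Cutting a segment into unit cells.** Laying fractional weights end to end is a classical device. It underlies systematic sampling (Madow, 1949), which Barnes et al. also describe. Shmoys and Tardos (1993) round fractional assignments by sorting jobs and packing their fractions into unit slots. We borrow this packing. Our contribution is the observation that, applied to the weights in (3) in the order of the dual scores, it proves the theorem.

## 3 Optimal transport with column-wise regularization

In this section, we fix the three formulations and recall how they are related in the convex case.

**Primal formulation.** Let $\mathbf a\in\triangle^m$, $\mathbf b\in\triangle^n$ and $C\in\mathbb R_+^{m\times n}$. Let $\mathcal U$ be the set of $T\in\mathbb R_+^{m\times n}$ with $T\mathbf 1=\mathbf a$ and $T^\top\mathbf 1=\mathbf b$. For a regularizer $R:\mathbb R^m\to[0,\infty]$, set

$$
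P_R=\inf_{T\in\mathcal U}\ \langle T,C\rangle+\sum_{j=1}^nR(\mathbf t_j).
$$

**Dual and semi-dual formulations.** Write $R_K=R+\delta_K$, abbreviated to $R_+$ for $K=\mathbb R^m_+$ and to $R_b$ for $K=b\triangle^m$. The dual value $D_R$ and the semi-dual value $S_R$ are the respective suprema of

$$
\begin{aligned}
d_R(\boldsymbol\alpha,\boldsymbol\beta)&=\langle\boldsymbol\alpha,\mathbf a\rangle+\langle\boldsymbol\beta,\mathbf b\rangle-\sum_{j=1}^nR_+^*(\boldsymbol\alpha+\beta_j\mathbf 1-\mathbf c_j),\\
\sigma_R(\boldsymbol\alpha)&=\langle\boldsymbol\alpha,\mathbf a\rangle-\sum_{j=1}^nR_{b_j}^*(\boldsymbol\alpha-\mathbf c_j)
\end{aligned}\tag{1}
$$

over $\boldsymbol\alpha\in\mathbb R^m$ and $\boldsymbol\beta\in\mathbb R^n$. The next statement is standard (see Blondel et al., 2018). We derive it from (F2) in §A.1.

> **Proposition 1 (Convex duality).** If $R$ is finite and convex, then $D_R=S_R=P_R$ and all three are attained. If $(\boldsymbol\alpha,\boldsymbol\beta)$ maximizes $d_R$, then $\boldsymbol\alpha$ maximizes $\sigma_R$.

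Without convexity, even $D_R=S_R$ can fail. For $m=n=1$, $C=0$ and $R(t)=\min(|t|,1)$, one has $D_R=0$ and $S_R=1$.

## 4 Sparsification with a mass constraint

In this section, we show that the sparse regularizer and its relaxation have the same conjugates on the orthant and on every simplex.

**Formulation.** Fix $k\in[m]$ and $\gamma>0$. Let $\mathcal B_k$ be the set of vectors with at most $k$ nonzero entries. The sparsity-constrained regularizer is

$$
\Omega=\frac\gamma2\|\cdot\|_2^2+\delta_{\mathcal B_k},\tag{2}
$$

and the scaled squared $k$-support norm is

$$
\Psi(\mathbf t)=\frac\gamma2\inf_{\boldsymbol\lambda\in\Lambda}\sum_{i=1}^m\frac{t_i^2}{\lambda_i},
\qquad
\Lambda=\Big\{\boldsymbol\lambda\in(0,1]^m:\sum_{i=1}^m\lambda_i=k\Big\}.\tag{3}
$$

These are the definitions of Liu et al., who normalize $\gamma=1$. We write an infimum because it need not be attained when $\mathbf t$ has zero entries. Directly from (3), $\Psi$ is finite and convex, and $\Psi\le\Omega$ with equality on $\mathcal B_k$ (Lemma 1 in §A.2).

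**Construction.** Take scores $s_1\ge\dots\ge s_m$, a vector $\mathbf t\ge0$ and any $\boldsymbol\lambda\in\Lambda$. Partition $(0,k]$, from left to right, into half-open intervals $I_1,\dots,I_m$ of lengths $\lambda_1,\dots,\lambda_m$. Spread the mass $t_i$ uniformly over $I_i$, and let $u_r$ be the mass in the $r$-th unit cell:

$$
f=\frac{t_i}{\lambda_i}\ \text{ on } I_i,
\qquad
u_r=\int_{r-1}^r f\quad(r\le k),
\qquad
u_r=0\quad(r>k).\tag{4}
$$

```
|--- t_1 ---|--- t_2 ---|--- t_3 ---|
|------ u_1 ------|------ u_2 ------|
0                 1                 2
```

*Figure 1: **Spreading and collecting** with $m=3$, $k=2$ and $\lambda_i=2/3$. Here $\mathbf u=(t_1+t_2/2,\ t_2/2+t_3,\ 0)$.*

The vector $\mathbf u$ is $k$-sparse and has the same mass as $\mathbf t$. Averaging $f$ over cells cannot increase its squared norm. Since no interval is longer than a cell, mass never moves to a larger index, and so never to a lower score. In particular, the mass outside the first $k$ coordinates gains a total score of at least

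$$
G(\mathbf s,\mathbf t)=\sum_{i=1}^m\,[s_{[k]}-s_i]_+\,t_i\ \ge0 .
$$

We use the same definition of $G$ for unsorted $\mathbf s$. These observations give the following inequality, proved in §A.3.

> **Proposition 2 (Sparsification).** Let $K=\mathbb R_+^m$, or $K=b\triangle^m$ with $b\ge0$. For all $\mathbf s\in\mathbb R^m$ and $\mathbf t\in K$,
> $$
> \langle\mathbf s,\mathbf t\rangle-\Psi(\mathbf t)+G(\mathbf s,\mathbf t)\le\Omega_K^*(\mathbf s).\tag{5}
> $$
> Consequently, $\Omega_K^*=\Psi_K^*$.

## 5 Optimal transport with cardinality constraints

In this section, we apply Proposition 2 to the columns of a plan.

**Biconjugates and exactness.** The objectives (1) depend on the regularizer only through its conjugates, so they are the same for $\Omega$ and $\Psi$. The term $G$ in (5) then locates the support of an optimal plan. This gives the main theorem, proved in §A.4.

> **Proposition 3 (Primal interpretation; Liu et al., 2023).** Let $\Omega$ and $\Psi$ be given by (2) and (3).
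>
> 1. We have $\Omega_+^{**}=\Psi+\delta_{\mathbb R_+^m}$, and $\Omega_b^{**}=\Psi+\delta_{b\triangle^m}$ for every $b\ge0$.
> 2. For all $\mathbf a\in\triangle^m$, $\mathbf b\in\triangle^n$ and $C\in\mathbb R_+^{m\times n}$,
> $$D_\Omega=S_\Omega=P_\Psi\le P_\Omega .$$
> 3. Let $\mathbf s_j=\boldsymbol\alpha^\star-\mathbf c_j$ for a semi-dual solution, or $\mathbf s_j=\boldsymbol\alpha^\star+\beta_j^\star\mathbf 1-\mathbf c_j$ for a dual solution. Suppose that $(\mathbf s_j)_{[k]}>(\mathbf s_j)_{[k+1]}$ for all $j\in[n]$, as is the case when there are no ties. Then every optimal plan for $P_\Psi$ has its columns in $\mathcal B_k$, and $P_\Psi=P_\Omega$.

The marginals may have zero entries, and the sparse problem is not assumed feasible. In part 3, only a tie between ranks $k$ and $k+1$ has to be excluded.

**By-products.** Two known results also follow from the argument (§A.5). The first is that $\Omega^{**}=\Psi$ on all of $\mathbb R^m$. The second is the sparse projection theorem on which the original proof relies: a nearest point to $\mathbf s$ in $K\cap\mathcal B_k$ can be found on the coordinates of the $k$ largest entries of $\mathbf s$.

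**Other penalties.** Let $\phi:\mathbb R\to\mathbb R_+$ be convex with $\phi(0)=0$. Propositions 2 and 3 remain true for

$$
\Omega(\mathbf t)=\sum_{i=1}^m\phi(t_i)+\delta_{\mathcal B_k}(\mathbf t),
\qquad
\Psi(\mathbf t)=\inf_{\boldsymbol\lambda\in\Lambda}\sum_{i=1}^m\lambda_i\,\phi(t_i/\lambda_i),\tag{6}
$$

with Jensen's inequality in place of Cauchy–Schwarz (§A.5).

## 6 Conclusion

We proved the primal interpretation of sparsity-constrained OT by comparing two conjugates instead of computing them. Any weights admissible in the definition of the $k$-support norm turn a non-negative vector into a $k$-sparse one with the same mass and an objective value at least as good. This one construction handles the orthant and the simplex together, and its gain in score gives exactness when there are no ties.

# Appendix

## A Proofs

### A.1 Convex duality (Proposition 1)

The value $P_R$ is attained because $R$ is continuous and $\mathcal U$ is compact and contains $\mathbf a\mathbf b^\top$. Consider the Lagrangian

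$$
\langle T,C\rangle+\sum_jR(\mathbf t_j)+\langle\boldsymbol\alpha,\mathbf a-T\mathbf 1\rangle+\langle\boldsymbol\beta,\mathbf b-T^\top\mathbf 1\rangle .
$$

Its infima in $T$ over the nested sets $\mathbb R_+^{m\times n}\supseteq\prod_jb_j\triangle^m\supseteq\mathcal U$ are, in this order,

$$
d_R(\boldsymbol\alpha,\boldsymbol\beta)\le\sigma_R(\boldsymbol\alpha)\le P_R .
$$

By (F2), the two ends are equal for some $(\boldsymbol\alpha,\boldsymbol\beta)$, and hence for every maximizer of $d_R$. All the claims follow. ∎

### A.2 An elementary lemma

> **Lemma 1 (Basic properties of $\Psi$).** The function $\Psi$ is finite and convex, and $\Psi\le\Omega$ with equality on $\mathcal B_k$.

*Proof.* The set $\Lambda$ is convex and contains $\frac km\mathbf 1$, so $0\le\Psi<\infty$. The function $t^2/\lambda$ is jointly convex for $\lambda>0$, and partial minimization over a convex set preserves convexity. Hence $\Psi$ is convex.

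Since $\lambda_i\le1$, we have $\Psi(\mathbf t)\ge\frac\gamma2\|\mathbf t\|_2^2$. If $\mathbf t$ vanishes outside a set $J$ of size $k$, take $\boldsymbol\lambda=(1-\varepsilon)\mathbf 1_J+\varepsilon\frac km\mathbf 1\in\Lambda$ and let $\varepsilon\downarrow0$ to get equality. Outside $\mathcal B_k$, we have $\Omega=\infty$. ∎

### A.3 Sparsification (Proposition 2)

The statement is invariant under permutations of the coordinates, so assume $s_1\ge\dots\ge s_m$. Fix $\boldsymbol\lambda\in\Lambda$ and define $f\ge0$ and $\mathbf u\ge0$ by (4).

**Mass.** We have $\sum_ru_r=\int_0^kf=\sum_it_i$. Hence $\mathbf u\in K\cap\mathcal B_k$.

**Norm.** By Cauchy–Schwarz on each unit cell,

$$
\|\mathbf u\|_2^2\le\int_0^kf^2=\sum_i\frac{t_i^2}{\lambda_i}.
$$

**Score.** Every $x\in I_i$ satisfies $x\le\lambda_1+\dots+\lambda_i\le\min(i,k)$, so $\lceil x\rceil\le\min(i,k)$. Hence

$$
\langle\mathbf s,\mathbf u\rangle=\int_0^ks_{\lceil x\rceil}f(x)\,dx\ \ge\ \sum_is_{\min(i,k)}\,t_i=\langle\mathbf s,\mathbf t\rangle+G(\mathbf s,\mathbf t).
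$$

Together, these give

$$
\langle\mathbf s,\mathbf t\rangle-\frac\gamma2\sum_i\frac{t_i^2}{\lambda_i}+G(\mathbf s,\mathbf t)\ \le\ \langle\mathbf s,\mathbf u\rangle-\Omega(\mathbf u)\ \le\ \Omega_K^*(\mathbf s).\tag{7}
$$

Taking the supremum over $\boldsymbol\lambda$ proves (5). Dropping $G\ge0$ and taking the supremum over $\mathbf t\in K$ gives $\Psi_K^*\le\Omega_K^*$. The reverse inequality holds because $\Psi\le\Omega$. ∎

### A.4 Primal interpretation (Proposition 3)

**Part 1.** By Lemma 1 and (F1), $\Psi_K$ is proper, closed and convex. Proposition 2 and (F1) then give $\Omega_K^{**}=\Psi_K^{**}=\Psi_K$.

**Part 2.** Proposition 2 gives $d_\Omega=d_\Psi$ and $\sigma_\Omega=\sigma_\Psi$. Hence $D_\Omega=S_\Omega=P_\Psi$ by Proposition 1. Moreover, $P_\Psi\le P_\Omega$ because $\Psi\le\Omega$.

**Part 3.** If $(\boldsymbol\alpha^\star,\boldsymbol\beta^\star)$ solves the dual, then $\boldsymbol\alpha^\star$ solves the semi-dual, by Proposition 1 applied to $\Psi$. Adding $\beta_j^\star\mathbf 1$ does not affect ties, so it suffices to treat $\mathbf s_j=\boldsymbol\alpha^\star-\mathbf c_j$.

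Let $T$ be optimal for $P_\Psi$. Apply (5) to $(\mathbf s_j,\mathbf t_j)$ with $K=b_j\triangle^m$, and sum over $j$. Since $\sum_j\mathbf t_j=\mathbf a$, we get

$$
\sum_jG(\mathbf s_j,\mathbf t_j)\ \le\ \langle T,C\rangle+\sum_j\Psi(\mathbf t_j)-\sigma_\Omega(\boldsymbol\alpha^\star)=P_\Psi-S_\Omega=0 .
$$

Every term on the left is non-negative, so $t_{ij}=0$ whenever $(\mathbf s_j)_i<(\mathbf s_j)_{[k]}$. By hypothesis, this applies to $m-k$ entries of each column. Thus $\mathbf t_j\in\mathcal B_k$, and $\Omega(\mathbf t_j)=\Psi(\mathbf t_j)$ by Lemma 1. Evaluating the sparse problem at $T$ gives $P_\Omega\le P_\Psi$, and part 2 gives equality. ∎

### A.5 By-products and other penalties (§5)

Nothing in this subsection is used in the proof of Proposition 3.

**Unconstrained biconjugate.** Both $\Omega$ and $\Psi$ are invariant under sign changes of the coordinates. With $|\mathbf s|$ the entrywise absolute value, Proposition 2 gives

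$$
\Omega^*(\mathbf s)=\Omega_+^*(|\mathbf s|)=\Psi_+^*(|\mathbf s|)=\Psi^*(\mathbf s).
$$

Hence $\Omega^{**}=\Psi$ by (F1).

**Sparse projections.** The supremum of the left side of (7) over $\mathbf t$ and $\boldsymbol\lambda$ is at least $\Psi_K^*(\mathbf s)=\Omega_K^*(\mathbf s)$, and every $\mathbf u$ in (7) is supported on $[k]$. Restricting to that support therefore does not change the maximum of $\langle\mathbf s,\mathbf u\rangle-\frac\gamma2\|\mathbf u\|_2^2$ over $K\cap\mathcal B_k$. For $\gamma=1$, maximizing this expression is the same as minimizing $\|\mathbf s-\mathbf u\|_2$.

**Other penalties.** For the pair (6), the perspective $\lambda\phi(t/\lambda)$ is non-negative, continuous and jointly convex for $\lambda>0$. Since $\phi$ is convex and $\phi(0)=0$, it is at least $\phi(t)$ for $\lambda\le1$, with equality at $\lambda=1$. These are the only properties used in Lemma 1. In §A.3, Jensen's inequality on each unit cell replaces the norm bound by

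$$
\sum_r\phi(u_r)\le\int_0^k\phi(f)=\sum_i\lambda_i\,\phi(t_i/\lambda_i).
$$

With this sum in place of the quadratic one in (7), the rest of §A.3 and §A.4 is unchanged. ∎
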